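\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rgt}{\mathrm{Regret}}
\newcommand{\name}{\texttt{IB}}
\newcommand{\pamm}{\texttt{PAMM}}

\begin{document}

\title{Incrementality Bidding via Fair Coins:\\ A Short Regret Analysis under Mixed and Delayed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
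\maketitle

\begin{abstract}
In incrementality bidding, an advertiser must learn how many conversions each ad causes, although conversions arrive late and carry no label saying which ad caused them. The main theorem of Badanidiyuru, Feng, Li and Xu (2022) is that an efficient algorithm achieves regret $\tilde O(H^2\sqrt T)$ over $T$ episodes of $H$ rounds, whatever the number of possible bids. We give a short proof of this guarantee under the same assumptions, with the better bound $O(H^{3/2}\sqrt{T\log(HT/\delta)})$. We keep their optimistic planner and replace their estimator by two sample averages. Von Neumann's trick turns the outcome of an auction into a fair coin, and the fair coin cancels the effect of all earlier ads. We also show that the original algorithm has to be changed for the bound to hold uniformly in $H$.
\end{abstract}

\section{Introduction}

Online ads are sold in repeated auctions, and an advertiser often bids for the same user many times. What an impression is worth to her is its \emph{incrementality}, the number of additional conversions that it causes \citep{LW18}. This quantity depends on how recently the user saw the previous ad, so each bid affects the value of later ones. It is also hard to measure. Conversions are \emph{delayed}, and the conversions caused by different ads are \emph{mixed} into a single stream.

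\citet{BFLX22} model this problem as an episodic Markov Decision Process (MDP) with Poisson conversions. Their main result (their Theorem~2) is an efficient reinforcement learning (RL) algorithm with the guarantee that, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\rgt(T)\le O\big(H^2\sqrt{T\log(HT/\delta)}+H^2\log(T/\delta)\big).
\end{equation}
The difficulty is to separate one ad from its predecessors. Their estimator, \pamm{}, sorts the episodes into up to $2^{h-1}$ groups by their wins before round $h$, compares winners with losers in each group, and merges the comparisons with harmonic-mean weights. The analysis must then control the sizes of these adaptively formed groups. It continues with Taylor expansions, a forced exploration phase, a simulation lemma and a four-term regret decomposition.

\paragraph{Our Results and Contributions.}
Our proof needs none of these steps. It rests on one observation. Compare the learner's bid with the competing bid that she actually faced, and also with an independent copy taken from the next episode. Keep the round only if the two comparisons disagree. In a kept round, the ad was shown with probability exactly $1/2$, whatever the bid and whatever happened earlier. If we count conversions positively after a win and negatively after a loss, earlier ads therefore cancel in expectation. Sample averages of these signed counts give an upper confidence bound on the incrementality, and one telescoping identity turns this into a regret bound.

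The complete proof occupies Appendices~\ref{app:estimation} and~\ref{app:regret}, and quotes only the DKW and Azuma inequalities. It gives regret $O(H^{3/2}\sqrt{T\log(HT/\delta)})$ for finite or continuous bid spaces, in second price and first price auctions alike. This implies \eqref{eq:original}, and removes the factor $\sqrt H$ that \citet[Section~6]{BFLX22} ask about.

Our theorem has the same model, feedback, assumptions and benchmark as theirs, but it concerns a simplified algorithm. Some change is unavoidable. When $T$ is polynomial in $H$, long winning sequences need not repeat, and their algorithm as printed does not satisfy \eqref{eq:original} with a constant independent of $H$ (Proposition~\ref{prop:matching}). That fact plays no part in our regret analysis.

\paragraph{Related Work.}
The closest work is \citet{BFLX22}, which contains the only earlier analysis of this model that we know of. From it we take the conversion counts on two half-intervals, the ratio that recovers the incrementality from their means, and optimistic planning with empirical bid distributions. Later papers study different models. \citet{CZX25} obtain regret $\tilde O(dH^2\sqrt T)$ with $d$-dimensional contexts when a new ad overrides the effect of the previous one. \citet{HS26} obtain faster rates in continuous time under concavity and regularity conditions. \citet{WHZ25} and \citet{WHHYZ26} treat winning as a causal treatment in a contextual bandit, and weight outcomes by estimated winning probabilities.

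Our tools also have precedents. The fair coin is due to \citet{vN51}. Cancelling an unknown baseline with a mean-zero multiplier is the action centering of \citet{GTKM17} and \citet{KWS18}, where the treatment probability is known. Fresh draws are used in place of an unknown probability by \citet{NB13}, and \citet{AIJ26} use replays and discordant units for causal estimation. The telescoping and counting steps are standard in optimistic RL \citep{AOM17}, as is the use of the span of a value function \citep{BT09}. Our contribution is to see that the observed competing bids supply the fair coin for free, and that this makes the matching of histories unnecessary.

\section{The Model of Incrementality Bidding (\name{})}\label{sec:model}

We recall the model of \citet{BFLX22}. There are $T$ episodes, one per user, each with auctions at times $h=1,\dots,H$. At round $h$ the learner submits a bid $b_h$ from a set $\B\subseteq[0,1]$ containing $0$. The highest other bid (HOB) $m_h$ has CDF $F_h$ and is drawn independently of everything before it. We write $w_h=\ind\{m_h\le b_h\}$ for the indicator of a win. A loser pays nothing. A winner pays $\psi(b_h,m_h)\in[0,1]$, where the known rule $\psi$ is nondecreasing in each argument. Second price auctions have $\psi(b,m)=m$, and first price auctions have $\psi(b,m)=b$.

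\paragraph{Conversion incrementality.}
The \emph{state} $\ell_h\in[h]$ is the time since the last win. Thus $\ell_1=1$, and $\ell_{h+1}$ equals $1$ after a win and $\ell_h+1$ after a loss.

\begin{assumption}[Markovian Incrementality]\label{as:markov}
Given the earlier episodes and the bids and HOBs of the current one, its conversions form a Poisson process whose rate at time $\tau$ is
\[
\sum_{h\in[H]:\,h\le\tau} w_h\,\beta_h(\ell_h)\,\lambda_h e^{-\lambda_h(\tau-h)} .
\]
\end{assumption}

So a win at round $h$ in state $\ell$ causes $\beta_h(\ell)$ conversions on average. Each conversion has a known value $v\in[0,1]$. The remaining conditions are those behind \eqref{eq:original}; see Section~2, Assumption~2 and Theorem~1 of \citet{BFLX22}. We do not need their upper bound on $\lambda_h$.

\begin{assumption}[Non-degeneracy]\label{as:bounds}
There are constants $c_0,c_\beta,c_\lambda>0$ and $C_T\ge1$ such that, for all $h$, $\ell$ and $b\in\B$, we have $F_h(b)\le1-c_0$, $c_\beta\le\beta_h(\ell)\le1$ and $\lambda_h\ge c_\lambda$. For every sequence of wins, the expected number of conversions in $[h,h+1)$ is at most $C_T$.
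\end{assumption}

As in \eqref{eq:original}, the notation $O(\cdot)$ hides these constants.

\section{Planning and Learning in \name{}}

\subsection{The Offline Planner}

A policy $\pi$ assigns a bid $\pi_h(\ell)\in\B$ to each round and state. Its expected utility is
\[
R(\pi)=\Ex_\pi\sum_{h=1}^H w_h\big(v\beta_h(\ell_h)-\psi(b_h,m_h)\big),
\]
and $\opt=\sup_\pi R(\pi)$. The expected gain from bidding $b$ for a prize worth $x$ is
\[
g_h(b,x)=\Ex_{m\sim F_h}\big[(x-\psi(b,m))\,\ind\{m\le b\}\big].
\]
Suppose we are given estimates $\bar\beta_h(\ell)\in[0,1]$ and CDFs $\hat F_h$. Define $\hat g_h$ like $g_h$, with $\hat F_h$ in place of $F_h$. Dynamic programming in the estimated MDP starts from $V_{H+1}\equiv0$ and computes
\begin{equation}\label{eq:dp}
\begin{split}
x_h(\ell)&=v\bar\beta_h(\ell)+V_{h+1}(1)-V_{h+1}(\ell+1),\\
V_h(\ell)&=V_{h+1}(\ell+1)+\max_{b\in\B}\hat g_h\big(b,x_h(\ell)\big).
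\end{split}
\end{equation}
Here $x_h(\ell)$ is the worth of a win, including its effect on later rounds. The \emph{greedy policy} for $(\bar\beta,\hat F)$ bids a maximizer in \eqref{eq:dp} (see Remark~\ref{rem:compute}).

\subsection{Learning with Unknown Parameters}

The learner does not know $\beta$, $\lambda$ or $F$. By the end of each episode she has seen all its HOBs and its conversion times in $[0,H+1)$. If she uses policy $\pi^{(t)}$ in episode $t$, her regret is
\[
\rgt(T)=\sum_{t=1}^T\big(\opt-R(\pi^{(t)})\big).
\]
We fix $\delta\in(0,1]$ and use two abbreviations throughout:
\[
L=2\log(3HT/\delta),\qquad \kappa=c_\beta\big(1-e^{-c_\lambda/2}\big)^2 .
\]

\section{Incrementality Estimation via Fair Coins}\label{sec:estimation}

We group the episodes into \emph{blocks} of two and use one policy per block. Within a block, $\ell_h,b_h,m_h,w_h$ refer to the first episode, and $N_h,N'_h$ are its numbers of conversions in $[h,h+\frac12)$ and $[h+\frac12,h+1)$. From the second episode we use only the HOBs, denoted $m'_h$. Algorithm~\ref{alg:coin} keeps a list of samples for each pair $(h,\ell)$. Initially every list is empty and $\bar\beta\equiv1$.

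\begin{algorithm}[ht]
\caption{Fair-coin update after one block}\label{alg:coin}
\begin{algorithmic}[1]
\FOR{each $h\in[H]$ such that $z_h:=\ind\{m_h\le b_h\}-\ind\{m'_h\le b_h\}$ is nonzero}
\STATE Append $(X_h,Y_h)=\big(2z_hN_h,\ 2z_h(N_h-N'_h)\big)$ to the list of $(h,\ell_h)$.
\STATE Let $n$ be the length of this list, $(\hat\mu,\hat\nu)$ its average, and $r=12C_T\sqrt{L/n}$.
\STATE Set $\displaystyle\bar\beta_h(\ell_h)=\min\Big\{1,\frac{(\hat\mu+r)^2}{\hat\nu-r}\Big\}$ if $r<\min\{1,\hat\nu\}$, and $\bar\beta_h(\ell_h)=1$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We will see that every sample in the list of $(h,\ell)$ has conditional mean
\begin{equation}\label{eq:moments}
(\mu,\nu)=\big(\beta_h(\ell)\,a_h,\ \beta_h(\ell)\,a_h^2\big),\qquad\text{where } a_h=1-e^{-\lambda_h/2}.
\end{equation}
Hence $\beta_h(\ell)=\mu^2/\nu$, and the last line of the algorithm is an optimistic version of this ratio. Let $\bar\beta^k_h(\ell)$ and $n^k_h(\ell)$ be the estimate and the list length at the start of block $k$. The following guarantee is proved in Appendix~\ref{app:estimation}.

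\begin{theorem}[Upper Confidence Bounds]\label{thm:estimation}
Suppose Assumptions~\ref{as:markov} and~\ref{as:bounds} hold. Play at most $T$ blocks, choosing the policy of each in any way from the earlier blocks. With probability at least $1-\delta/2$, for all $k$, $h$ and $\ell$,
\[
0\le\bar\beta^k_h(\ell)-\beta_h(\ell)\le A\sqrt{\frac{L}{n^k_h(\ell)+1}},\qquad\text{where } A=\frac{170\,C_T}{\kappa}.
\]
\end{theorem}

\section{The Bidding Algorithm and its Regret Analysis}\label{sec:full}

Algorithm~\ref{alg:bid} plays greedily with respect to the upper confidence bounds. It has no exploration phase and bids only within $\B$. Of the constants in Assumption~\ref{as:bounds}, it needs to know only $C_T$. When $T$ is odd we add one episode, which can only increase the regret.

\begin{algorithm}[ht]
\caption{Optimistic bidding with fair coins}\label{alg:bid}
\begin{algorithmic}[1]
\FOR{block $k=1,\dots,K=\lceil T/2\rceil$}
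\STATE Let $\hat F^k_h$ be the empirical CDF of the $2(k-1)$ HOBs seen at round $h$ (any CDF if $k=1$).
\STATE Play the greedy policy $\pi^k$ for $(\bar\beta^k,\hat F^k)$ in both episodes of the block.
\STATE Run Algorithm~\ref{alg:coin} to obtain $\bar\beta^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational Efficiency]\label{rem:compute}
For finite $\B$, a block takes $O(H^2|\B|)$ operations. For any closed $\B$, such as an interval, take $\hat F^1_h$ to be a point mass. Since $\hat g_h(\cdot,x)$ is nonincreasing between atoms of $\hat F^k_h$, it suffices to try the bid $0$ and the least feasible bid at or above each atom. If $\B$ is not closed, use the supremum in \eqref{eq:dp} and a bid that attains it up to $\sqrt{L/k}$. This changes the $8$ in Lemma~\ref{lem:plan} to $9$ and leaves Theorem~\ref{thm:regret} as it is.
\end{remark}

\paragraph{Regret Analysis.}
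Our main theorem is proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{as:markov} and~\ref{as:bounds}, for all $H$, $T$ and $\delta$, Algorithm~\ref{alg:bid} satisfies
\[
\rgt(T)\le\frac{510\,C_T}{c_0\,\kappa}\,H^{3/2}\sqrt{2T\log(3HT/\delta)}
\]
with probability at least $1-\delta$. In particular, it satisfies \eqref{eq:original}.
\end{theorem}

An episode contributes at most $2H$ to the regret, so $\delta=1/T$ also gives expected regret $O(H^{3/2}\sqrt{T\log(3HT)})$.

\section{Discussions and Future Work}

The fair coin keeps a constant fraction of the wins in expectation, even if no winning sequence ever occurs twice. The analysis of \pamm{} needs the corresponding property for exact matches (the inequality $\tilde n_h\ge c_0n_h$ in Appendix~B of \citealp{BFLX22}), and this can fail when $T$ is polynomial in $H$. Appendix~\ref{app:matching} shows that the failure affects the regret itself.

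\begin{proposition}\label{prop:matching}
There are second price instances with $c_0=\frac12$, $c_\beta=\frac14$, $C_T=1$ and $\lambda_h\equiv1$ on which Algorithm~2 of \citet{BFLX22}, run with $T=H^{24}$ and $\delta=1/T$, does not have expected regret $\tilde O(H^2\sqrt T)$ as $H\to\infty$.
\end{proposition}

The proposition says nothing about that algorithm when $H$ is fixed and $T\to\infty$. We have not shown that the exponent $3/2$ in Theorem~\ref{thm:regret} is optimal. It would also be interesting to remove the dependence on $c_0$, or to find an equally short argument when the HOBs are not always observed.

\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

We write $\Ex_k$ for expectation conditional on everything before block $k$.

\section{Proof of Theorem~\ref{thm:estimation}}\label{app:estimation}

The first lemma says that samples are unbiased, and that they are about as frequent as wins.

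\begin{lemma}[Fair Coin]\label{lem:coin}
Fix a block and a round $h$. Condition on the earlier blocks and on $m_1,\dots,m_{h-1}$, which determines $\ell=\ell_h$ and $b_h$. Then $\Ex|z_h|\ge2c_0\,\Ex w_h$. Given also $z_h\ne0$, the sample $(X_h,Y_h)$ has the mean $(\mu,\nu)$ in \eqref{eq:moments}.
\end{lemma}

\begin{proof}
Let $q=F_h(b_h)=\Ex w_h$. Since $m_h$ and $m'_h$ are independent draws from $F_h$, the events $z_h=1$ and $z_h=-1$ both have probability $q(1-q)\ge c_0q$. This proves the first claim.

The ads shown before round $h$ contribute fixed amounts $B$ and $B'$ to the means of $N_h$ and $N'_h$, and later ads contribute nothing. If $z_h=-1$, the learner lost at round $h$, so the two means are $B$ and $B'$. If $z_h=1$, she won, and integrating the rate of the new ad gives the means $B+\mu$ and $B'+\mu(1-a_h)$. The two cases are equally likely. Given $z_h\neq0$, the variables $2z_hN_h$ and $2z_hN'_h$ therefore have means $\mu$ and $\mu(1-a_h)$, whose difference is $\nu$.
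\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Fix $(h,\ell)$ and drop it from the notation.

\textbf{The averages concentrate.}
Let $I_j$ indicate that block $j$ adds a sample $(X,Y)$ to the list. Put $D_j=(X-\mu)/(6C_T)$ if it does, and $D_j=0$ otherwise. Lemma~\ref{lem:coin} gives $\Ex_j[D_j\mid I_j]=0$. Also $|X-\mu|\le2M+1$, where $M=N_h+N'_h$. Given the earlier blocks and the HOBs of block $j$, the count $M$ is Poisson with mean at most $C_T$, so
\[
\Ex_j\big[e^{|D_j|}\mid I_j\big]\le\exp\Big(\frac1{6C_T}+C_T\big(e^{1/(3C_T)}-1\big)\Big)\le e^{1/6+1/2}<2 .
\]
For $|s|\le1$, the exponential series gives $e^{su}\le1+su+s^2(e^{|u|}-1)$. Hence $\Ex_j[e^{sD_j}\mid I_j]\le e^{s^2I_j}$, and by induction on $k$,
\[
\Ex\exp\Big(s\sum_{j<k}D_j-s^2\sum_{j<k}I_j\Big)\le1 .
\]
Fix $k$ and an integer $n\ge L$, and apply Markov's inequality with $s=\pm\sqrt{L/n}$. The event that $\sum_{j<k}I_j=n$ and $|\sum_{j<k}D_j|>2\sqrt{nL}$ has probability at most $2e^{-L}$. This is the event that, at the start of block $k$, the list has length $n$ and $|\hat\mu-\mu|>r$. The same argument applies to $\hat\nu$, since $|Y-\nu|\le2M+1$.

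Note that $r<1$ implies $n\ge L$. By a union bound over $h,\ell,k,n$, with probability at least $1-4H^2T^2e^{-L}\ge1-\delta/2$ we have $|\hat\mu-\mu|\le r$ and $|\hat\nu-\nu|\le r$ whenever $r<1$.

\textbf{From the averages to the ratio.}
Work on this event and suppose $r<1$. Since $\hat\mu+r\ge\mu$ and $\hat\nu-r\le\nu$, we have $\bar\beta\ge\mu^2/\nu=\beta$. Whether or not $\hat\nu>r$, we also have
\[
\bar\beta\,(\nu-2r)\le\bar\beta\,(\hat\nu-r)\le(\hat\mu+r)^2\le(\mu+2r)^2\le\beta\nu+8r .
\]
Thus $\bar\beta-\beta\le10r/\nu\le10r/\kappa$. If $r\ge1$, then $\bar\beta=1$ and $0\le\bar\beta-\beta\le10r/\kappa$ holds trivially. For $n\ge1$ we have $10r/\kappa\le A\sqrt{L/(n+1)}$, because $120\sqrt2<170$. For $n=0$ the claim holds because $\bar\beta=1$ and $A\sqrt L\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We first bound the loss of a greedy policy by the errors in its inputs.

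\begin{lemma}[Optimistic Planning]\label{lem:plan}
Suppose $\bar\beta\le1$, $\Delta:=\bar\beta-\beta\ge0$, and $\|\hat F_h-F_h\|_\infty\le\eps$ for all $h$. Then the greedy policy $\pi$ for $(\bar\beta,\hat F)$ satisfies
\[
\opt-R(\pi)\le8H\eps+\Ex_\pi\sum_{h=1}^Hw_h\Delta_h(\ell_h).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dp}, $V_h(\ell)$ is the maximum over $b$ of
\[
\hat F_h(b)\,v\bar\beta_h(\ell)+\big(1-\hat F_h(b)\big)V_{h+1}(\ell+1)+(\text{a term that does not depend on }\ell).
\]
Since $v\bar\beta\in[0,1]$, backward induction gives $|V_h(\ell)-V_h(\ell')|\le1$ for all $h,\ell,\ell'$. Hence $|x_h(\ell)|\le2$. Next,
\[
g_h(b,x)=xF_h(b)-\int_0^1\Pr_{m\sim F_h}\big(m\le b,\ \psi(b,m)>y\big)\,dy .
\]
Each event in the integral is an interval of values of $m$, so its probabilities under $F_h$ and $\hat F_h$ differ by at most $2\eps$. Therefore $|\hat g_h(b,x)-g_h(b,x)|\le4\eps$ whenever $|x|\le2$.

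Now run any policy $\rho$ in the true environment, and write $x_h=x_h(\ell_h)$. In both cases $w_h=0$ and $w_h=1$, \eqref{eq:dp} gives
\[
V_h(\ell_h)-V_{h+1}(\ell_{h+1})=\max_b\hat g_h(b,x_h)-w_h\big(x_h-v\bar\beta_h(\ell_h)\big).
\]
Subtract the utility $w_h(v\beta_h(\ell_h)-\psi(b_h,m_h))$, sum over $h$ and take expectations:
\[
V_1(1)-R(\rho)=\Ex_\rho\sum_{h=1}^H\Big[\max_b\hat g_h(b,x_h)-g_h(b_h,x_h)+v\,w_h\Delta_h(\ell_h)\Big].
\]
The right side is at least $-4H\eps$ for every $\rho$, so $\opt\le V_1(1)+4H\eps$. For $\rho=\pi$ the bid $b_h$ attains the maximum, so the right side is at most $4H\eps+\Ex_\pi\sum_hw_h\Delta_h(\ell_h)$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\Delta^k=\bar\beta^k-\beta$, and let $G_k=\sum_h|z_h\Delta^k_h(\ell_h)|\in[0,H]$, with $z_h$ and $\ell_h$ taken from block $k$. We work on the event that the conclusion of Theorem~\ref{thm:estimation} holds and
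\[
\|\hat F^k_h-F_h\|_\infty\le\sqrt{L/k}\ \text{ for all }h,k,\qquad
\sum_{k=1}^K\Ex_kG_k\le\sum_{k=1}^KG_k+H\sqrt{2KL}.
\]
The bound on $\hat F^k_h$ is trivial for $k=1$, and for $k\ge2$ there are $2(k-1)\ge k$ independent observations. By Lemmas~\ref{lem:dkw} and~\ref{lem:azuma}, the event fails with probability at most $\delta/2+2HTe^{-2L}+e^{-L}\le\delta$.

Lemma~\ref{lem:plan}, followed by the first claim of Lemma~\ref{lem:coin}, gives
\[
\opt-R(\pi^k)\le8H\sqrt{L/k}+\Ex_k\sum_hw_h\Delta^k_h(\ell_h)\le8H\sqrt{L/k}+\frac{\Ex_kG_k}{2c_0}.
\]
By Theorem~\ref{thm:estimation}, the $i$th sample added to a list contributes at most $A\sqrt{L/i}$ to $\sum_kG_k$. There are at most $H^2$ lists, and their final lengths $n_h(\ell)$ sum to at most $HK$. By Cauchy--Schwarz,
\[
\sum_{k=1}^KG_k\le2A\sqrt L\sum_{h,\ell}\sqrt{n_h(\ell)}\le2A\sqrt{H^3KL}.
\]
Each policy is played twice, $K\le T$ and $A\ge170$. Therefore
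\[
\rgt(T)\le32H\sqrt{KL}+\frac{2A\sqrt{H^3KL}+H\sqrt{2KL}}{c_0}\le\frac{3A}{c_0}\sqrt{H^3TL}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:matching}}\label{app:matching}

This appendix only explains why we changed the algorithm. It uses two features of Algorithm~2 of \citet{BFLX22}. First, every episode either bids within $\B$ or is an exploration episode, which bids $1$ in at most two rounds and $0$ elsewhere. Second, conversions after time $H$ enter only through the counts $N_H,N'_H$, and \pamm{} ignores these counts as long as no other episode has the same wins before round $H$. Indeed, their weight is proportional to the harmonic mean of two group sizes, one of which is then zero.

Take $v=1$, $\B=\{0,\frac12\}$, $\lambda_h=1$, and HOBs uniform on $\{\frac12,1\}$. Let $\beta_h\equiv1$ for $h<H$. Consider the two instances $\beta_H\equiv\frac12\pm\gamma$, where $\gamma=H^{-8}$ and $H$ is large. Both have the stated constants. As $\beta$ does not depend on the state, regret adds up over rounds. Outside exploration, a zero bid before round $H$ costs $\frac14$, and the wrong bid at round $H$ costs $\gamma/2$. An exploration episode costs at least $\frac14$ in total. Suppose that the expected regret is $\tilde O(H^2\sqrt T)=\tilde O(H^{14})$ on both instances.

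Call an episode \emph{sparse} if it has fewer than $H/4$ wins before round $H$. In a sparse episode, either some bid before round $H$ is zero, or fewer than $H/4$ of the first $H-1$ HOBs equal $\frac12$. The latter has probability $e^{-\Omega(H)}$ by Lemma~\ref{lem:azuma}. So the expected number of sparse episodes is $\tilde O(H^{14})$.

An episode repeats a given non-sparse sequence of wins with probability at most $2^{-H/4}$. Hence, if we replace $N_H,N'_H$ by zero in all non-sparse episodes, the bids of the whole run are unchanged except with probability $T^22^{-H/4}$. The expected regret and the expected number of sparse episodes change by $o(1)$.

In this modified run, the only inputs whose conditional law differs between the two instances are $N_H,N'_H$ in sparse episodes. Since $\mathrm{KL}(\mathrm{Poi}(x)\,\|\,\mathrm{Poi}(y))\le(x-y)^2/y$, each such episode contributes $O(\gamma^2)$ to the divergence. By the chain rule the total is $\tilde O(\gamma^2H^{14})=o(1)$. By Pinsker's inequality, the two laws of the bid sequence are at total variation distance $o(1)$. But the right bid at round $H$ is $\frac12$ in one instance and $0$ in the other. The two expected regrets therefore sum to at least $(1-o(1))\gamma T/2=\Omega(H^{16})$, a contradiction. \qed

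\section{Standard Auxiliary Lemmas}

\begin{lemma}[DKW Inequality; \citealp{Massart90}]\label{lem:dkw}
If $\hat F$ is the empirical CDF of $n$ independent draws from a CDF $F$, then $\Pr(\|\hat F-F\|_\infty>\eps)\le2e^{-2n\eps^2}$ for all $\eps>0$.
\end{lemma}

\begin{lemma}[\citealp{Azuma67}]\label{lem:azuma}
If $\xi_1,\dots,\xi_K$ are martingale differences with $|\xi_k|\le c$, then $\Pr(\sum_k\xi_k>u)\le e^{-u^2/(2Kc^2)}$ for all $u>0$.
\end{lemma}

\end{document}
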